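\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{Testing Independence in Direction-averaged Sup-norm:\\
A Critical Dimension for the Root-$n$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhar and Dhar (2023) measure the dependence between two Hilbert space valued
random elements by the sup-norm distance between the joint density of two
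projections and the product of its marginals, maximized over the directions.
They consider alternatives at distance $n^{-1/4}$. This article determines how
far that rate can be improved when the maximum is replaced by an $L^q$ average
over random directions. In infinite dimension the maximum is always $0$ or
$\infty$, whereas for every finite $q$ the minimax separation rate is
$n^{-1/2}$ under a small-ball condition on the marginals alone. In dimension
$2\le d<\infty$, we assume that the densities and their projections are bounded
by a large enough constant, and that the projected differences have H\"older
smoothness $\beta\ge0$. Whatever $\beta$ is, the rate is then $n^{-1/2}$ if and
only if $d>2+\max(q,2)$. For $q\le2$ and $d=4$, its exact order is
$n^{-1/2}(\log n)^{3/2}$, and the lower bound comes from a random construction
of Kakeya type. For all finite $d$ and all $q$ and $\beta$, the rate is found up
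to logarithmic factors.
\end{abstract}

\section{Introduction}

\subsection{Key Ideas and Literature Review}

When dependence is measured by a distance between densities, the size of the
smallest detectable alternative usually depends on smoothness and deteriorates
with the dimension. For instance, over Sobolev classes of order $\beta$ in
$d+d$ variables, the minimax separation rate in $L^2$ is
$n^{-2\beta/(4\beta+2d)}$ (see \citet{BKS} and \citet{ALMM}). Testing in
sup-norm has a nonparametric rate as well (see \citet{LT}). The rate $n^{-1/2}$
is associated with weaker criteria, such as kernel and distance covariances
(\citet{Gretton}, \citet{Lyons}), projection averages of distribution functions
(\citet{KBW}) and sliced Wasserstein distances (\citet{TS}).

For random elements $X$ and $Y$ in a separable Hilbert space, \citet{BD}
proposed a criterion of the first kind. Let $D(l_1,l_2)$ be the sup-norm of the
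difference between the joint density of $(\ip{l_1}{X},\ip{l_2}{Y})$ and the
product of its marginals. Their criterion $T$ is the supremum of $D$ over unit
vectors $l_1$ and $l_2$. Under differentiability assumptions, their Theorem 2.2
concerns local alternatives with $T$ of order $n^{-1/4}$. There are two suprema
in $T$, one over the arguments of the densities and one over the directions, and
either could be responsible for this slow rate. To separate them, we keep the
first and replace the second by an $L^q$ norm. This gives criteria $T_q$,
$1\le q\le\infty$, with $T_\infty=T$.

Random directions were used for testing in Hilbert spaces by \citet{CFR}, and
\citet{Nadjahi} showed that an average over directions inherits the sample
complexity of the low dimensional divergence. Here that principle is not enough,
since the bivariate sup-norm problem is itself nonparametric. Our upper bounds
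use the fact that a typical projection is smoother than the measure being
projected. This idea is due to \citet{Kaufman}, \citet{Falconer} and \citet{OS};
see also \citet{PS} and \citet{DOV}. We combine it with quadratic tests in
negative order norms. \citet{TY} found that two-sample tests in such norms reach
the parametric rate once the order exceeds a quarter of the dimension.

The main work lies in the lower bounds. They use the second moment method (see
\citet{IS}) and sparse priors in the spirit of \citet{LS}. Their building blocks
are a variant of the ridgelets of \citet{Donoho}. In dimension four these are
arranged in a way suggested by the random sticky Kakeya sets of \citet{BK}.
Minimax testing with the Radon transform was studied by \citet{ISS}, but in the
converse problem, where the projections are observed and the separation is
measured on the original function. We are not aware of earlier minimax results
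for $T_q$.

\subsection{Contributions}

The first contribution concerns infinite dimension. There $T$ takes only the
values $0$ and $\infty$, so no law has $T$ of order $n^{-1/4}$. For every finite
$q$, on the other hand, a small-ball condition on the marginals makes $n^{-1/2}$
the minimax rate in $T_q$. Nothing is assumed about the way in which $X$ and $Y$
are coupled.

The second contribution is a critical dimension. For laws on $\R^d\times\R^d$,
$d\ge2$, with bounded densities and bounded projected densities, the minimax
rate is $n^{-1/2}$ exactly when
\[
d>2+\max(q,2).
\]
Above this threshold no smoothness is needed. At or below it, no finite H\"older
smoothness suffices.

The third contribution is the rate in the remaining cases, for the same classes.
If $q\le2$ and the smoothness is $\beta>1$, its exact orders for $d=2$, $d=3$,
$d=4$ and $d\ge5$ are
\[
n^{-\beta/(2\beta+2)},\qquad n^{-\beta/(2\beta+1)},\qquad
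n^{-1/2}(\log n)^{3/2},\qquad n^{-1/2}.
\]
Thus the rate improves as the dimension grows. For general $(d,q,\beta)$ we
obtain it up to logarithmic factors. The exponent $1/4$ of \citet{BD} appears as
the case $q=\infty$, $\beta=1$.

\subsection{Challenges}

The usual least favourable alternatives are sums of small bumps with random
signs. They are unsuitable here, because the bumps largely cancel along
hyperplanes. We use thin slabs instead, at most one for each small cell of
directions, and hide them at random offsets. The slabs overlap heavily, but they
can be made exactly orthogonal in the inner product that governs the likelihood
ratio (Lemma \ref{packet}).

In dimension four, no single thickness gives more than $n^{-1/2}$. To gain the
logarithm, slabs of about $\log n$ different thicknesses have to reinforce one
another on a common hyperplane in each direction, while their sum still looks
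like noise. We achieve this by letting the random sign of each slab decide where
the thinner slabs are placed.

\subsection{Organization of the Article}

Section \ref{Meth} defines the criteria and states the results. Section \ref{CR}
records what is left open. All proofs are in Section \ref{TD}.

\section{Methodology}\label{Meth}

Let $\HH$ be a real separable Hilbert space of dimension $2\le d\le\infty$. We
observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with law $P$ on
$\HH\times\HH$ and marginals $P_X$ and $P_Y$. Fix a centred Gaussian element
$\Gamma$ of $\HH$ with injective covariance operator $S$, taking $S$ to be the
identity if $d<\infty$. Let $\sigma$ be the law of $\Gamma/\|\Gamma\|$. For a
function of a pair $l=(l_1,l_2)$ of directions, $\|\cdot\|_q$ denotes the norm of
$L^q(\sigma\otimes\sigma)$.

\subsection{Criteria for Independence}

Put $\nu=P-P_X\otimes P_Y$, and let $\nu_l$ be its image under
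$(x,y)\mapsto(\ip{l_1}{x},\ip{l_2}{y})$. Define
\begin{equation}\label{Tq}
D(l)=\sup\Big\{\int\phi\,d\nu_l:\ \phi\in C_c(\R^2),\ \|\phi\|_{L^1}\le1\Big\},
\qquad T_q=T_q(P)=\|D\|_q .
\end{equation}
If $\nu_l$ has a bounded density, denoted by $g_l$, then
$D(l)=\|g_l\|_{L^\infty}$. Otherwise $D(l)=\infty$.

\begin{proposition}\label{crit}
(i) $T_\infty$ is the supremum of $D(l)$ over all pairs of unit vectors. For
each $1\le q\le\infty$, $T_q=0$ if and only if $X$ and $Y$ are independent.

\noindent(ii) If $d=\infty$ and $X$ and $Y$ are dependent, then
$T_\infty=\infty$.
\end{proposition}

\begin{remark}
Part (i) identifies $T_\infty$ with the criterion of \citet{BD} and extends
their Theorem 2.1. By part (ii), in infinite dimension their local alternatives
do not exist, and $T$ cannot be divided by a constant to give a measure of
association in $[0,1]$, as their concluding section suggests.
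\end{remark}

\subsection{Formulation of the Testing Problem}

Fix $\alpha\in(0,1/2)$ and a class $\PP$ of laws. The minimax separation
$\rho_n$ is the infimum of those $\rho>0$ for which some test has level at most
$\alpha$ at every product law in $\PP$, and power at least $1-\alpha$ at every
$P\in\PP$ with $T_q(P)\ge\rho$. If there is no such $\rho$, then
$\rho_n=\infty$. Our classes are defined by the following conditions.

\medskip
\noindent(A1) $E\|S^{1/2}(X_1-X_2)\|^{-m}\le B$ and
$E\|S^{1/2}(Y_1-Y_2)\|^{-m}\le B$.

\smallskip
\noindent(A2) $\HH=\R^d$, and $P$, $P_X$ and $P_Y$ have Lebesgue densities
bounded by $B$. For all unit vectors $l_1,l_2$, so do
$(\ip{l_1}{X},\ip{l_2}{Y})$ and its two components.

\smallskip
\noindent(A3) $\|g_l\|_{C^\beta}\le B$ for all unit vectors $l_1,l_2$.
\medskip

Here $C^\beta$ is the H\"older space of order $\beta$, with $\beta=1$ meaning
bounded and Lipschitz. For $\beta=0$, (A3) is omitted. Let $\mathcal E(m,B)$ be
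the class of all laws satisfying (A1), and $\PP(\beta,B)$ the class of all laws
satisfying (A2) and (A3). In the latter class we always assume $B\ge B_d$, where
$B_d$ is a constant fixed in Section \ref{LB}. Positive constants $c$ and $C$,
and those implicit in $\asymp$, may depend on $\alpha,q,d,S$ and the parameters
of the class. All bounds are for sufficiently large $n$.

\begin{remark}
Suppose that, for every $k$, the first $k$ coordinates of $X$ in an eigenbasis
of $S$ have a bounded joint density. Then
$P(\|S^{1/2}(X_1-X_2)\|\le r)\le C_kr^k$, so the first expectation in (A1) is
finite for every $m$. This covers Brownian motion, every other Gaussian law with
injective covariance, and the corresponding $t$-processes. Condition (A1) allows
every coupling of such marginals, including $Y=X$.
\end{remark}

\subsection{Minimax Rates}

\begin{theorem}\label{infinite}
Let $d=\infty$ and $m>0$, and suppose that $\PP=\mathcal E(m,B)$ is non-empty.
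If $1\le q\le m/32$, then $\rho_n\asymp n^{-1/2}$. If $q=\infty$, then
$\rho_n=\infty$.
\end{theorem}

The next theorem says how many dimensions the parametric rate requires.

\begin{theorem}\label{critical}
Let $2\le d<\infty$, $1\le q\le\infty$, $\beta\ge0$ and $\PP=\PP(\beta,B)$. If
$d>2+\max(q,2)$, then $\rho_n\asymp n^{-1/2}$. Otherwise
$\sqrt n\,\rho_n\to\infty$.
\end{theorem}

\begin{theorem}\label{exact}
Let $1\le q\le2$ and $\PP=\PP(\beta,B)$.

\noindent(i) If $d=4$, then $\rho_n\asymp n^{-1/2}(\log n)^{3/2}$ for every
$\beta\ge0$.

\noindent(ii) If $d\in\{2,3\}$ and $\beta>d-2$, then
$\rho_n\asymp n^{-\beta/(2\beta+4-d)}$.

\noindent(iii) If $d=2$ and $\beta=0$, then $\rho_n\asymp1$.
\end{theorem}

To describe all cases at once, put $\bar q=\max(q,2)$ and, for $x\ge0$,
\begin{gather*}
U(x)=\max\Big\{\frac12+\Big(\frac d4-1\Big)x,\ \Big(\frac d2-1\Big)x\Big\},
\qquad V(x)=\max\Big\{\frac{1-x}2,\ \frac{\beta x}2\Big\},\\
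\Theta(x)=\frac2{\bar q}\max\{U(x),V(x)\}+\Big(1-\frac2{\bar q}\Big)V(x).
\end{gather*}
The function $\Theta$ is non-negative, convex and piecewise linear, with
$\Theta(0)=1/2$. Let $\theta$ be its minimum.

\begin{theorem}\label{general}
Let $2\le d<\infty$, $1\le q\le\infty$, $\beta\ge0$ and $\PP=\PP(\beta,B)$. Then
\[
c\,(\log n)^{-2}\,n^{-\theta}\le\rho_n\le C\,(\log n)^6\,n^{-\theta}.
\]
\end{theorem}

Evaluating $\Theta$ at its break points gives the following examples.

\medskip
\noindent{\bf Example 1:} For $q=\infty$, $\theta=\beta/(2\beta+2)$. Hence, in
finite dimension and under Lipschitz smoothness, no test improves on the
exponent $1/4$ for the criterion of \citet{BD}.

\smallskip
\noindent{\bf Example 2:} For $\beta=1$ and $d\ge4$,
\[
\theta=\min\Big\{\frac12,\ \Big(\frac12+\frac1{\bar q}\Big)\Big(1-\frac2d\Big),\
\frac14+\frac{d-3}{2\bar q}\Big\},
\]
which exceeds $1/4$ for every finite $q$.

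\smallskip
\noindent{\bf Example 3:} For $\beta=0$,
\[
\theta=\min\Big\{\frac12,\ \Big(\frac12+\frac1{\bar q}\Big)\Big(1-\frac2d\Big),\
\frac{d-2}{\bar q}\Big\}.
\]
For $d=3$ and $q\le2$ this is $1/3$, and the value remains $1/3$ for all
$\beta\le1$.

\section{Concluding Remarks}\label{CR}

Over the classes considered here, the sup-norm of projected densities is
compatible with the parametric rate, provided that the directions are averaged
and the dimension is large enough. The number of dimensions required grows
linearly with $q$, and no dimension suffices for the maximum over directions.

Some points are not settled. Outside Theorem \ref{exact} and the parametric
range, the power of the logarithm is undetermined. In particular, for $d=q+2>4$
we prove $\rho_n\ge cn^{-1/2}(\log n)^{1/(2q)}$ without a matching upper bound.
The requirement $m\ge32q$ has not been optimized. The finite dimensional lower
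bounds use Student marginals, and we do not claim them under the additional norm
boundedness assumed by \citet{BD}. Finally, the critical values of our tests
depend on the parameters of the class.

\section{Appendix A: Technical Details}\label{TD}

Write $\Delta(\xi,\eta)=\int e^{i\ip{\xi}{x}+i\ip{\eta}{y}}\,d\nu(x,y)$, so that
$(s,t)\mapsto\Delta(sl_1,tl_2)$ is the characteristic function of $\nu_l$. For
functions on Euclidean spaces, $\hat f(\xi)=\int f(x)e^{-i\ip{\xi}{x}}dx$. A
change of variables gives
\begin{equation}\label{hom}
D(al_1,bl_2)=D(l_1,l_2)/(ab),\qquad a,b>0 .
\end{equation}

\pf{Proposition \ref{crit}}
For $\phi\in C_c(\R^2)$, dominated convergence shows that
$l\mapsto\int\phi\,d\nu_l$ is weakly sequentially continuous. Hence $D$ is weakly
sequentially lower semicontinuous, and in particular lower semicontinuous in
norm. Since $\sigma$ has full support in the unit sphere, the essential supremum
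of $D$ equals its supremum. Thus $T_q=0$ if and only if $\nu_l=0$ for all unit
pairs. This is equivalent to $\Delta=0$, that is, to $\nu=0$.

For (ii), take a unit pair with $D(l)>0$ and an orthonormal sequence $(e_k)$
orthogonal to $l_1$ and $l_2$. For $0<\epsilon<1$, the unit vectors
$\epsilon l_i+\sqrt{1-\epsilon^2}\,e_k$ converge weakly to $\epsilon l_i$.
Therefore $T_\infty\ge D(\epsilon l_1,\epsilon l_2)=\epsilon^{-2}D(l)$. Let
$\epsilon\to0$. \qed

\subsection{Construction of the Tests}

A functional $\Phi$ on $\PP$ is called \emph{estimable with error $\epsilon$} if
some statistic $\hat\Phi$ satisfies $E_P|\hat\Phi-\Phi(P)|\le\epsilon$ for every
$P\in\PP$.

\begin{lemma}\label{test}
Let $\Phi_k$ be finitely many non-negative functionals that vanish at product
laws and are estimable with errors $\epsilon_k>0$. If $\alpha_k>0$ and
$\sum_k\alpha_k\le\alpha$, then
\[
\rho_n\le\sup\{T_q(P):\ P\in\PP,\ \Phi_k(P)\le2\epsilon_k/\alpha_k
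\text{ for all }k\}.
\]
\end{lemma}

\pf{Lemma \ref{test}}
Reject when $\hat\Phi_k>\epsilon_k/\alpha_k$ for some $k$. By Markov's
inequality, with probability at least $1-\alpha$ we have
$|\hat\Phi_k-\Phi_k|\le\epsilon_k/\alpha_k$ for all $k$. On this event the test
accepts if $P$ is a product law, and rejects if some
$\Phi_k(P)>2\epsilon_k/\alpha_k$. \qed

Let $N=\lfloor n/2\rfloor$. For $i\le N$, put $Z_i=(X_{2i-1},Y_{2i-1})$ and
$Z_i^\circ=(X_{2i-1},Y_{2i})$. The pairs $O_i=(Z_i,Z_i^\circ)$ are i.i.d., and
their components have laws $P$ and $P_X\otimes P_Y$.

\begin{lemma}\label{quad}
Let $\mu$ be a finite symmetric measure on $\HH\times\HH$, and put
$\kappa(z)=\int e^{i\ip{\zeta}{z}}d\mu(\zeta)$ and $A=\int|\Delta|^2d\mu$.
Suppose that $E\kappa(Z-Z')^2\le\tau^2$ whenever $P\in\PP$ and $Z,Z'$ are
independent, each with law $P$ or $P_X\otimes P_Y$. Then $\sqrt A$ is estimable
with error $C\sqrt{\tau/n}$. The same holds if $\mu$ is an increasing limit of
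finite symmetric measures whose kernels are non-negative and increase to
$\kappa$.
\end{lemma}

\pf{Lemma \ref{quad}}
Set
\[
H(O_1,O_2)=\kappa(Z_1-Z_2)-\kappa(Z_1-Z_2^\circ)-\kappa(Z_1^\circ-Z_2)
+\kappa(Z_1^\circ-Z_2^\circ).
\]
Then $EH^2\le16\tau^2$, and for every real square integrable $u$,
\[
E[H(O_1,O_2)u(O_1)u(O_2)]
=\int\Big|E\big[u(O_1)\big(e^{i\ip{\zeta}{Z_1}}-e^{i\ip{\zeta}{Z_1^\circ}}\big)\big]\Big|^2d\mu(\zeta).
\]
In the limiting case, this identity follows by dominated convergence on the left
and monotone convergence on the right. So the integral operator $\mathsf H$ with
kernel $H$ is positive, has norm at most $4\tau$, and satisfies
$\ip{\mathsf H1}{1}=A$. Consequently $\|\mathsf H1\|^2\le4\tau A$. The
$U$-statistic $\hat A$ with kernel $H$ has mean $A$, and
\[
\mathrm{var}(\hat A)\le\frac4N\|\mathsf H1\|^2+\frac{2EH^2}{N(N-1)}
\le C\Big(\frac{\tau A}n+\frac{\tau^2}{n^2}\Big).
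\]
Estimate $\sqrt A$ by $\max(\hat A,0)^{1/2}$. Bound the error by
$|\hat A-A|^{1/2}$ if $A\le\tau/n$, and by $|\hat A-A|/\sqrt A$ otherwise. \qed

\pf{Theorem \ref{infinite}}
Let $q\le m/32$, $r=2q$ and $w(s,t)=(1+s^2)(1+t^2)$. With independent copies
$\Gamma_1,\Gamma_2$ of $\Gamma$, define
\begin{align*}
A&=\iint E|\Delta(s\Gamma_1,t\Gamma_2)|^2\,w^{2r-1}\,ds\,dt,\\
M&=\Big(\iint E|\Delta(s\Gamma_1,t\Gamma_2)|^{2r-2}\,w^{-1}\,ds\,dt\Big)^{1/(2r-2)}.
\end{align*}
By \eqref{hom} and the Cauchy--Schwarz inequality,
$T_q^r\le CED(\Gamma_1,\Gamma_2)^r$. Fourier inversion gives
$D(l)\le\iint|\Delta(sl_1,tl_2)|\,ds\,dt$. Apply Jensen's inequality for the
finite measure $w^{-1}ds\,dt$, and then the Cauchy--Schwarz inequality, to get
\begin{equation}\label{interp}
T_q^r\le C\iint E|\Delta(s\Gamma_1,t\Gamma_2)|^r\,w^{r-1}\,ds\,dt
\le CA^{1/2}M^{r-1}.
\end{equation}

The functional $A$ has the limiting form in Lemma \ref{quad}, as one sees by
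truncating $|s|$ and $|t|$. Its kernel is $\kappa(x,y)=\kappa_*(x)\kappa_*(y)$,
where
\[
\kappa_*(x)=\int(1+s^2)^{2r-1}e^{-s^2\|S^{1/2}x\|^2/2}ds
\le C\big(1+\|S^{1/2}x\|^{-(4r-1)}\big).
\]
As $4(4r-1)\le m$, condition (A1) yields
\[
E\kappa(Z-Z')^2\le\{E\kappa_*(X_1-X_2)^4\,E\kappa_*(Y_1-Y_2)^4\}^{1/2}\le C .
\]
Hence $\sqrt A$ is estimable with error $Cn^{-1/2}$.

Next, put
$\hat\Delta(\zeta)=N^{-1}\sum_{k\le N}(e^{i\ip{\zeta}{Z_k}}-e^{i\ip{\zeta}{Z_k^\circ}})$.
Hoeffding's inequality gives
$E|\hat\Delta(\zeta)-\Delta(\zeta)|^{2r-2}\le Cn^{-(r-1)}$ for every $\zeta$.
Since $M$ is a norm of $\Delta$, the same norm of $\hat\Delta$ estimates it with
error $Cn^{-1/2}$. Lemma \ref{test} and \eqref{interp} give
$\rho_n\le Cn^{-1/2}$.

For the lower bounds, take the marginals of any law in the class. They have no
atoms, so there are centred functions $u(X)$ and $v(Y)$ with values $\pm1$. For
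$0\le\epsilon\le1$, the law
$P_\epsilon=(1+\epsilon\,u\otimes v)\,P_X\otimes P_Y$ has the same marginals. For
$\epsilon>0$ we have $T_q(P_\epsilon)=\epsilon T_q(P_1)$, and the $\chi^2$
divergence of $P_\epsilon^n$ from $P_0^n$ is at most $e^{n\epsilon^2}-1$. Taking
$\epsilon=cn^{-1/2}$ makes their total variation distance less than $1-2\alpha$,
so $\rho_n\ge cn^{-1/2}T_q(P_1)$. By Proposition \ref{crit}, $T_q(P_1)>0$ and
$T_\infty(P_1)=\infty$. \qed

From now on $d<\infty$ and $\PP=\PP(\beta,B)$. Let $\chi_0$ be smooth and even,
equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $i\ge1$, put
$\chi_i(r)=\chi_0(2^{-i}r)-\chi_0(2^{1-i}r)$. Define $\phi_i$ by
$\hat\phi_i=\chi_i$. For a pair $j=(j_1,j_2)$ of non-negative integers, set
$\Lambda_j=2^{j_1+j_2}$, $L_j=1+j_1+j_2$ and
\begin{gather*}
D_j(l)=\|g_l*(\phi_{j_1}\otimes\phi_{j_2})\|_{L^\infty},\qquad
M_j=\sup_{|l_1|=|l_2|=1}D_j(l),\\
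A_j=\int\!\!\iint|\Delta(sl_1,tl_2)|^2\chi_{j_1}(s)^2\chi_{j_2}(t)^2\,ds\,dt\,
d(\sigma\otimes\sigma)(l).
\end{gather*}
The kernels $\sum_{j_1,j_2\le J}\phi_{j_1}\otimes\phi_{j_2}$ form an approximate
identity whose moments of positive order vanish. Therefore
\begin{equation}\label{LP}
D\le\sum_jD_j,\qquad\text{and}\qquad
D\le\sum_{j_1,j_2\le J}D_j+C2^{-\beta J}\quad\text{for every }J .
\end{equation}

\begin{lemma}\label{blocks}
(i) $\|D_j\|_2^2\le C\Lambda_jA_j$, $A_j\le C\Lambda_j^{1-d}$ and
$M_j\le C\Lambda_j^{-\beta/2}$.

\noindent(ii) $\sqrt{A_j}$ is estimable with error
$C\Lambda_j^{(2-d)/4}n^{-1/2}$.

\noindent(iii) With $G_J=\sum_{i=0}^J2^{i(4-d)/3}$, the functional
$\big(\sum_{j_1,j_2\le J}\Lambda_j^{(d-1)/3}A_j\big)^{1/2}$ is estimable with
error $C(G_J/n)^{1/2}$.

\noindent(iv) If $\Lambda_j\le n$, then $M_j$ is estimable with error
$CL_j(\Lambda_j/n)^{1/2}$.
\end{lemma}

\pf{Lemma \ref{blocks}}
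The first bound in (i) follows from Fourier inversion and the Cauchy--Schwarz
inequality on a set of area $C\Lambda_j$. In polar coordinates,
\[
A_j=\iint|\Delta(\xi,\eta)|^2\mu_{j_1}(\xi)\mu_{j_2}(\eta)\,d\xi\,d\eta,\qquad
\mu_i(\xi)=c_d|\xi|^{1-d}\chi_i(|\xi|)^2 .
\]
The function $\mu_0$ is integrable. For $i\ge1$, $\mu_i\le C2^{i(1-d)}$, and
$\mu_i$ is supported in $2^{i-1}\le|\xi|\le2^{i+1}$. Plancherel's theorem and
(A2) give $\iint|\Delta|^2\le C$. They also give
$\sup_\eta\int|\Delta(\xi,\eta)|^2d\xi\le C$, because $\Delta(\cdot,\eta)$ is the
transform of a function bounded in modulus by twice the density of $X$. The same
holds with $\xi$ and $\eta$ interchanged, and $|\Delta|\le2$. These four bounds
yield $A_j\le C\Lambda_j^{1-d}$, according to which of $j_1,j_2$ vanish. For
$i\ge1$ all moments of $\phi_i$ vanish, so Taylor's formula gives
$M_j\le C2^{-\beta\max(j_1,j_2)}\le C\Lambda_j^{-\beta/2}$. When $\beta=0$ or
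$j=(0,0)$, this uses only the boundedness of $g_l$.

For (ii) and (iii), apply Lemma \ref{quad}. By (A2), $Z-Z'$ and its two
$\R^d$-valued components have bounded densities. Hence, if each of
$\kappa_1,\kappa_2$ is either bounded or square integrable, then
$E(\kappa_1\otimes\kappa_2)(Z-Z')^2$ is at most $C$ times the product of the
corresponding squared norms. Now $\hat\mu_0$ is bounded, and
$\|\hat\mu_i\|_{L^2}^2\le C2^{i(2-d)}$ for $i\ge1$. This gives
$\tau^2\le C\Lambda_j^{2-d}$ in (ii). The supports of the $\mu_i$ have bounded
overlap, so
\[
\Big\|\sum_{i=1}^J2^{i(d-1)/3}\hat\mu_i\Big\|_{L^2}^2\le CG_J ,
\]
which gives $\tau^2\le CG_J^2$ in (iii).

For (iv) we use two published facts. Call a class of functions bounded by $b$ of
VC type if, for every probability measure, its $L^2$ covering number at radius
$\epsilon b$ is at most $(C/\epsilon)^C$ for $0<\epsilon<1$. If $\phi$ has
bounded variation, the functions $x\mapsto\phi(\ip{u}{x}+s)$, $u\in\R^d$,
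$s\in\R$, form such a class \citep[Lemma 22]{NP}. For a countable class of VC
type with variances at most $v\le b^2$, the expected supremum of the centred
empirical mean of $N$ observations is at most $C(\sqrt{v\ell/N}+b\ell/N)$, where
$\ell=\log(Cb/\sqrt v)$ \citep[Proposition 2.1]{GG}.

Now $M_j=\sup_\Psi|E\Psi(Z_1)-E\Psi(Z_1^\circ)|$, where $\Psi$ ranges over
\[
\Psi(x,y)=\phi_{j_1}(s-\ip{l_1}{x})\,\phi_{j_2}(t-\ip{l_2}{y}).
\]
By continuity, countably many $(l,s,t)$ suffice. Each $\phi_i$ with $i\ge1$ is a
rescaling of $\phi_1$, and products of bounded VC type classes are of VC type.
So the second fact applies, uniformly in $j$, with $b=C\Lambda_j$ and, by (A2),
$v=C\Lambda_j$. Replacing the two expectations by sample means proves (iv). \qed

\subsection{Construction of the Alternatives}\label{LB}

Let $f_0$ be the probability density on $\R^d$ proportional to
$(1+|x|^2)^{-d}$. Its one-dimensional projections are bounded. Hence there is a
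constant $B_d$ such that, for $B\ge B_d$, every law with density at most
$2f_0\otimes f_0$ satisfies (A2). Write $[f,g]=\int fg/f_0$ for functions on
$\R^d$, and $[F,G]=\int FG/(f_0\otimes f_0)$ for functions on $\R^{2d}$.

Take a smooth non-zero $h\ge0$ with compact support in $(1,2)$, and put
$\psi(s)=\int h(r)\sin(rs)\,dr$. Then $\psi$ is an odd Schwartz function, and
$\hat\psi$ is supported in $\{1<|r|<2\}$. Since $8/3<\pi$, we can normalize $h$
so that
\begin{equation}\label{psi}
\psi\ge1\quad\text{on }[2/3,4/3].
\end{equation}

A \emph{scale} is a number $\lambda\in\{4,4^2,\ldots\}$. Divide $[0,1)^{d-1}$
into $\lambda^{d-1}$ cubes $z_Q+[0,1/\lambda)^{d-1}$. Their images $Q$ in the
sphere under $\vartheta(z)=(z,1)/\sqrt{1+|z|^2}$ are the \emph{cells} of scale
$\lambda$. Cells of successive scales are nested. Fix a smooth
$0\le\omega\le1$ with compact support in $(0,1)^{d-1}$, equal to $1$ on
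$[1/4,3/4]^{d-1}$. Put $\omega_Q(\vartheta(z))=\omega(\lambda(z-z_Q))$,
$l_Q=\vartheta(z_Q)$ and $Q^*=\{\omega_Q=1\}$. Then
$\sigma(Q^*)\ge c\lambda^{1-d}$.

For a cell $Q$ of scale $\lambda$ and an offset $|b|\le2$, define
$\varphi_{Q,b}$ on $\R^d$ by
\[
\hat\varphi_{Q,b}(rl)=\omega_Q(l)\,\lambda^{-1}\hat\psi(r/\lambda)\,e^{-irb},
\qquad l\in Q,\ r\in\R,
\]
and $\hat\varphi_{Q,b}=0$ elsewhere. This is a real Schwartz function with
integral zero. By the Fourier slice theorem, its projection in a direction
$l\in Q$ has density
\begin{equation}\label{proj}
s\mapsto\omega_Q(l)\,\psi(\lambda(s-b)).
\end{equation}
The projection in direction $-l$ is the reflection of \eqref{proj}, and the
projections in directions outside $Q\cup(-Q)$ vanish.

\begin{lemma}\label{packet}
(i) For every $k$, uniformly in $\lambda$, $Q$ and $b$,
\[
|\varphi_{Q,b}(x)|+\lambda^{-1}|\nabla\varphi_{Q,b}(x)|
\le C_k\big(1+|x|+\lambda|\ip{l_Q}{x}-b|\big)^{-k}.
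\]
(ii) If $Q\ne R$ are cells, of equal or different scales, then
$[\varphi_{Q,b},\varphi_{R,b'}]=0$.

\noindent(iii) $|[\varphi_{Q,b},\varphi_{Q,b'}]|\le C/\lambda$. If $b$ and $b'$
are independent random offsets and $b$ has density at most $1$, then
$E[\varphi_{Q,b},\varphi_{Q,b'}]^2\le C\lambda^{-3}$.
\end{lemma}

\pf{Lemma \ref{packet}}
Write a point of the support of $\hat\varphi_{Q,b}$ as
$\xi=r\vartheta(z)=\lambda ul_Q+v$, with $v=(v',v_d)$ orthogonal to $l_Q$. There
$1/d\le|u|\le2$, $|v|\le C$ and $|\xi_d|/\lambda\ge d^{-1/2}$. Put
$\varrho=\{1+|v|^2/(\lambda u)^2\}^{1/2}$. Then
\[
\frac r\lambda=u\varrho,\qquad
r-\lambda u=\frac{|v|^2}{\lambda u(1+\varrho)},\qquad
\lambda(z-z_Q)=\frac{v'-z_Qv_d}{\xi_d/\lambda}.
\]
On the support, these three functions of $(u,v)$ have uniformly bounded
derivatives of each order. Hence so does
$\Xi(u,v)=\lambda e^{i\lambda ub}\hat\varphi_{Q,b}(\xi)$, and its support is
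uniformly bounded. Since
\[
\varphi_{Q,b}(x)=(2\pi)^{-d}\iint\Xi(u,v)\,
e^{iu\lambda(\ip{l_Q}{x}-b)+i\ip{v}{x}}\,du\,dv,
\]
integration by parts gives rapid decay in $\lambda(\ip{l_Q}{x}-b)$ and in the
component of $x$ orthogonal to $l_Q$. A derivative in $x$ costs a factor
$C\lambda$. As $|b|\le2$, this proves (i).

In (ii), the two Fourier transforms have disjoint compact supports. The function
$1/f_0$ is a polynomial, so multiplication by it does not enlarge the Fourier
support. Plancherel's theorem gives (ii).

Finally, (i) implies
\[
\frac{|\varphi_{Q,b}(x)\varphi_{Q,b'}(x)|}{f_0(x)}
\le\frac{C(1+|x|)^{-d}\,(1+\lambda|\ip{l_Q}{x}-b|)^{-2}}{1+\lambda|b-b'|}.
\]
So $|[\varphi_{Q,b},\varphi_{Q,b'}]|\le C\lambda^{-1}(1+\lambda|b-b'|)^{-1}$, and
both bounds in (iii) follow. \qed

Our alternatives have densities $f_0\otimes f_0+F$, where $F$ is a finite linear
combination of products $\varphi_{Q,b}\otimes\varphi_{Q',b'}$. If
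$|F|\le f_0\otimes f_0$, this defines a law $P_F$ which has both marginals equal
to $f_0$ and satisfies (A2). Call $F$ \emph{admissible} if, in addition, $P_F$
satisfies (A3). Taking $F$ to be $cn^{-1/2}$ times one fixed product, the
two-point argument in the proof of Theorem \ref{infinite} shows that always
\begin{equation}\label{param}
\rho_n\ge cn^{-1/2}.
\end{equation}

\begin{lemma}\label{mixture}
For each $n$, let $F=\sum_kF_k$ be a finite sum of independent random functions
of the above form, such that no pair of cells $(Q,Q')$ can occur in two
different $F_k$. Let $\tilde F=\sum_k\tilde F_k$ be an independent copy, and put
$K_k=[F_k,\tilde F_k]$. Suppose that
\[
EK_k=0,\qquad n|K_k|\le1,\qquad n^2\sum_kEK_k^2\le\delta_\alpha,
\]
where $\delta_\alpha>0$ is a small constant depending only on $\alpha$. If, with
probability tending to one, $F$ is admissible and $T_q(P_F)\ge r_n$, then
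$\rho_n\ge r_n$ for large $n$.
\end{lemma}

\pf{Lemma \ref{mixture}}
By Lemma \ref{packet}(ii), $[F,\tilde F]=\sum_kK_k$, and the terms are
independent. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have
$Ee^{n[F,\tilde F]}\le e^{\delta_\alpha}$. Let $\mathcal G$ be the event in the
statement, and $\tilde{\mathcal G}$ its copy. Mix $P_F^n$ over the conditional
law of $F$ given $\mathcal G$. The $\chi^2$ divergence of this mixture from
$P_0^n$ satisfies
\[
1+\chi^2=E\big\{(1+[F,\tilde F])^n\mid\mathcal G\cap\tilde{\mathcal G}\big\}
\le e^{\delta_\alpha}/\Pr(\mathcal G)^2,
\]
where we used $1+[F,\tilde F]\ge0$ on $\mathcal G\cap\tilde{\mathcal G}$. So the
total variation distance is eventually less than $1-2\alpha$. A test of level
$\alpha$ then cannot have power $1-\alpha$ at every $P_F$ in the mixture. \qed

Given a scale $\lambda$, an amplitude $a>0$ and $0<p\le1$, put
$\Lambda=\lambda^2$ and
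\begin{equation}\label{single}
F=a\sum_{k=(Q,Q')}\varepsilon_k\,\varphi_{Q,b_k}\otimes\varphi_{Q',b_k'} .
\end{equation}
The sum is over the $\Lambda^{d-1}$ pairs of cells of scale $\lambda$. The offsets
are uniform on $[0,1]$. Each $\varepsilon_k$ equals $1$ or $-1$ with probability
$p/2$ each, and equals $0$ otherwise. All these variables are independent. We
have $EK_k=0$, and Lemma \ref{packet}(iii) gives
\begin{equation}\label{overlap}
|K_k|\le Ca^2/\Lambda,\qquad\sum_kEK_k^2\le Cp^2a^4\Lambda^{d-4}.
\end{equation}
Let $\mathcal A$ be the union of the sets $Q^*\times Q'^*$ over those $k$ with
$\varepsilon_k\ne0$. Chebyshev's inequality for the number of such $k$ gives
\begin{equation}\label{active}
\Pr\{(\sigma\otimes\sigma)(\mathcal A)\ge cp\}\ge1-4/(p\Lambda^{d-1}).
\end{equation}

\begin{lemma}\label{onescale}
There is $\delta>0$ with the following property. Let $\lambda$, $a$ and $p$
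depend on $n$, with $\lambda$ bounded by a power of $n$. Suppose that
\begin{gather}
a^2\le\delta\min\{\Lambda/n,\ \Lambda^{-\beta}\},\qquad
pa^2\le\delta\Lambda^{2-d/2}/n,\label{c1}\\
a+pa^2\Lambda^{d-2}=o(1/\log n),\qquad p\Lambda^{d-1}\to\infty.\label{c2}
\end{gather}
Then $\rho_n\ge c\,a\,p^{1/q}$.
\end{lemma}

\pf{Lemma \ref{onescale}}
Take $F$ from \eqref{single}. For small $\delta$, \eqref{overlap} and \eqref{c1}
give the moment conditions of Lemma \ref{mixture}. By \eqref{proj}, at most one
term of $F$ contributes to any given $g_l$. Hence, for $\beta>0$,
$\|g_l\|_{C^\beta}\le Ca\lambda^\beta\le B$. Also $D\ge a$ on $\mathcal A$, by
\eqref{psi}. So \eqref{active} gives $\|D\|_q\ge cap^{1/q}$ with probability
tending to one.

It remains to bound $F_*=F/(f_0\otimes f_0)$. By Lemma \ref{packet}(i), its value
at a fixed point is a sum of $\Lambda^{d-1}$ independent centred variables, each
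bounded by $Ca$ and with variance at most $Cpa^2/\Lambda$. Bernstein's inequality
gives
\[
\Pr\{|F_*(x,y)|>1/2\}\le2\exp\{-c/(a+pa^2\Lambda^{d-2})\}.
\]
By \eqref{c2}, this is eventually smaller than any given power of $1/n$. Lemma
\ref{packet}(i) also shows that $|\nabla F_*|\le n^C$ everywhere, and that
$|F_*|\le1$ outside a ball of radius $n^C$. A union bound over a net of
polynomial size in this ball shows that $|F_*|\le1$ everywhere, with probability
tending to one. \qed

\subsection{Proofs of the Finite Dimensional Theorems}

Theorem \ref{critical} relies on the other two, so it is proved last.

\pf{Theorem \ref{general}}
Apply Lemma \ref{test} to the functionals $\sqrt{A_j}$ and $M_j$ with
$\Lambda_j\le n$. Give each the level $cL_j^{-3}$, which is possible because
$\sum_jL_j^{-3}<\infty$. Let $P$ satisfy the resulting constraints, and write
$\Lambda_j=n^{x_j}$. Lemma \ref{blocks} gives
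\begin{align*}
\|D_j\|_2&\le CL_j^4\min\{\Lambda_j^{1-d/4}n^{-1/2},\ \Lambda_j^{1-d/2}\}
=CL_j^4n^{-U(x_j)},\\
\|D_j\|_\infty&\le CL_j^4\min\{(\Lambda_j/n)^{1/2},\ \Lambda_j^{-\beta/2}\}
=CL_j^4n^{-V(x_j)}.
\end{align*}
These bounds also hold for $\Lambda_j>n$, since each minimum is then its second
term. Now $\|D_j\|_2\le\|D_j\|_\infty$ and
$\|D_j\|_q\le\|D_j\|_2^{2/\bar q}\|D_j\|_\infty^{1-2/\bar q}$. With \eqref{LP},
we obtain
\begin{equation}\label{sum}
\rho_n\le C\sum_jL_j^4\,n^{-\Theta(x_j)}.
\end{equation}
We have $\Theta(x)\ge\gamma x$, where $\gamma=\max\{(d-2)/\bar q,\beta/2\}$.
Suppose that $\gamma>0$. The $O(\log^2n)$ terms with $x_j\le1/\gamma$ contribute
at most $C(\log n)^6n^{-\theta}$. The others contribute at most
$Cn^{-1/2}\sum_jL_j^4\Lambda_j^{-\gamma/2}\le Cn^{-1/2}$. If $\gamma=0$, then
$\theta=\Theta(1)=0$, and $\rho_n\le C$ because $T_q$ is bounded on $\PP$.

For the lower bound, let $x$ minimize $\Theta$. If $x=0$, use \eqref{param}.
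Otherwise take a scale with $\Lambda\asymp n^x$, write $U=U(x)$ and $V=V(x)$, and
choose
\[
(a,p)=\begin{cases}
\big(n^{-\max(U,V)}(\log n)^{-2},\ 1\big),&q\le2,\\[2pt]
\big(n^{-V}(\log n)^{-2},\ n^{-2\max(U-V,0)}\big),&q>2.
\end{cases}
\]
In both cases,
\[
a^2\le\frac{C\min\{\Lambda/n,\Lambda^{-\beta}\}}{(\log n)^4},\qquad
pa^2\le\frac{C\min\{\Lambda^{2-d/2}/n,\Lambda^{2-d}\}}{(\log n)^4}.
\]
Moreover $U-V\le(d/2-1)x$, so $p\Lambda^{d-1}\ge c\Lambda\to\infty$. Lemma
\ref{onescale} applies, and $ap^{1/q}=(\log n)^{-2}n^{-\theta}$. \qed

\pf{Theorem \ref{exact}}
\emph{Upper bounds.} Apply Lemma \ref{test} to the single functional in Lemma
\ref{blocks}(iii). Under the resulting constraint, the Cauchy--Schwarz inequality
gives
\[
\sum_{j_1,j_2\le J}\|D_j\|_2
\le C\Big(\sum_{j_1,j_2\le J}\Lambda_j^{(4-d)/3}\Big)^{1/2}
\Big(\sum_{j_1,j_2\le J}\Lambda_j^{(d-1)/3}A_j\Big)^{1/2}
\le CG_J^{3/2}n^{-1/2}.
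\]
If $d=4$, then $G_J=J+1$. By Lemma \ref{blocks}(i),
$\|D_j\|_2\le C\Lambda_j^{-1}$, so the remaining terms sum to at most $C2^{-J}$.
Take $J=\lceil\log_2n\rceil$. If $d\in\{2,3\}$, then \eqref{LP} gives
$T_2\le C(2^{J(4-d)/2}n^{-1/2}+2^{-\beta J})$. Take
$2^J\asymp n^{1/(2\beta+4-d)}$. As $T_q\le T_2$, all three upper bounds follow.

\medskip
\emph{Lower bound in (i).} Let $d=4$ and $J=\lfloor c_0\log n\rfloor$, with $c_0$
small. Put $\lambda_i=4^{2J+i}$ for $0\le i<J$. Fix a cell $Q$ of scale
$\lambda_0$. The cells $R\subseteq Q$ of scales $\lambda_0,\ldots,\lambda_{J-1}$
form a tree. Give them independent uniform signs $\varepsilon_R$, and let $b_Q$
be uniform on $[0,1]$ and independent of the signs. Define the other offsets by
\begin{equation}\label{sticky}
b_{R'}=b_R+\varepsilon_R/\lambda_i
\qquad\text{if $R$ has scale $\lambda_i$ and $R'$ is a child of $R$.}
\end{equation}
Every $b_R$ lies in $[-2,2]$ and has density at most $1$. Put
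\[
W=\sum_R\varepsilon_R\,\varphi_{R,b_R}.
\]

We first show that the scales reinforce one another. For $l\in Q$, let
$R_0\supset\cdots\supset R_{J-1}$ be the cells containing $l$, and put
$s_*=b_Q+\sum_i\varepsilon_{R_i}/\lambda_i$. By \eqref{sticky},
\[
\varepsilon_{R_i}\lambda_i(s_*-b_{R_i})
=1+\sum_{i'>i}\varepsilon_{R_i}\varepsilon_{R_{i'}}4^{i-i'}\in[2/3,4/3].
\]
Since $\psi$ is odd, \eqref{psi} and \eqref{proj} show that the projection of $W$
in direction $l$, evaluated at $s_*$, is at least
\begin{equation}\label{Omega}
\Omega(l)=\sum_{i=0}^{J-1}\omega_{R_i}(l).
\end{equation}
This holds for every choice of the signs. As $Q$ varies, \eqref{Omega} defines a
non-random function on the union of the cells, with $\int\Omega\,d\sigma\ge cJ$.

Next we bound the overlap with an independent copy $\tilde W$. By Lemma
\ref{packet}(ii),
\[
[W,\tilde W]=\sum_R\varepsilon_R\tilde\varepsilon_R\,
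[\varphi_{R,b_R},\varphi_{R,\tilde b_R}].
\]
An offset depends only on $b_Q$ and on the signs of the strict ancestors of its
cell. So the terms are centred. Moreover, if $R\ne R'$ and the scale of $R$ is at
least that of $R'$, then $\varepsilon_R$ is independent of
$(\varepsilon_{R'},b_R,b_{R'})$. Hence the terms are uncorrelated. The tree has
$(\lambda_i/\lambda_0)^3$ cells of scale $\lambda_i$, and Lemma
\ref{packet}(iii) gives
\begin{equation}\label{WW}
E[W,\tilde W]^2\le CJ\lambda_0^{-3},\qquad
|[W,\tilde W]|\le C\lambda_0^{-1}\sum_{i<J}16^i\le C .
\end{equation}

For each of the $\lambda_0^6$ pairs $k=(Q,Q')$ of cells of scale $\lambda_0$,
construct $W_k$ on $Q$ and $W_k'$ on $Q'$ in this way, all independently. Put
\[
F=a\sum_kW_k\otimes W_k',\qquad a^2=\frac{\delta}{nJ}.
\]
Then $K_k=a^2[W_k,\tilde W_k][W_k',\tilde W_k']$ is centred, and \eqref{WW} gives
\[
n|K_k|\le C\delta/J,\qquad n^2\sum_kEK_k^2\le Cn^2a^4J^2=C\delta^2 .
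\]
The function $F$ is a sum of at most $e^{CJ}$ products, with scales at most
$e^{CJ}$. So $|F|/(f_0\otimes f_0)$ and $\|g_l\|_{C^\beta}$ are at most
$e^{CJ}n^{-1/2}$, and $F$ is always admissible when $c_0$ is small and $n$ is
large. Finally, \eqref{Omega} gives $D(l)\ge a\,\Omega(l_1)\Omega(l_2)$.
Therefore
\[
T_q\ge T_1\ge caJ^2=c\sqrt\delta\,J^{3/2}n^{-1/2}.
\]
Lemma \ref{mixture}, with $\delta$ small, proves the lower bound in (i).

\medskip
\emph{Lower bound in (ii).} Take $\lambda\asymp n^{1/(2\beta+4-d)}$, $p=1$ and
$a=c\lambda^{-\beta}$ with $c$ small. Then \eqref{c1} holds, because
$\lambda^{-2\beta}\asymp\lambda^{4-d}/n\le\Lambda/n$. Condition \eqref{c2} holds
because $\beta>d-2$. Apply Lemma \ref{onescale}.

\medskip
\emph{Lower bound in (iii).} There is a compact set $\mathcal K\subset\R^2$ of
Lebesgue measure zero that contains a unit segment in every direction
\citep{Bes}. Given $\epsilon>0$, choose a continuous, compactly supported
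$0\le u\le1$ which equals $1$ on $\mathcal K$ and has
$\bar u=\int uf_0\le\epsilon$. Put $f=(u-\bar u)f_0$. The density
$f_0\otimes f_0+f\otimes f$ defines a law in $\PP(0,B)$. In every direction, the
projection of $f$ is continuous, and at some point it is at least
$\min_{\mathcal K}f_0-C\epsilon$. So $T_1\ge c$ for all small $\epsilon$. The
total variation distance of the law of the sample from $P_0^n$ is at most
$n\|f\|_{L^1}^2\le4n\epsilon^2$. Let $\epsilon\to0$. \qed

\pf{Theorem \ref{critical}}
Near zero,
\[
\Theta(x)=\frac12+\gamma_0x,\qquad\gamma_0=\frac{d-2}{2\bar q}-\frac12 .
\]
If $d>2+\bar q$, then $\gamma_0>0$, and convexity gives
$\Theta(x)\ge1/2+\gamma_0x$ for all $x$. By \eqref{sum},
$\rho_n\le Cn^{-1/2}\sum_jL_j^4\Lambda_j^{-\gamma_0}\le Cn^{-1/2}$, which matches
\eqref{param}. If $d<2+\bar q$, then $\theta<1/2$, and Theorem \ref{general}
gives $\sqrt n\rho_n\to\infty$. The case $d=4$, $q\le2$ is covered by Theorem
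\ref{exact}(i).

There remains $d=q+2$ with $q>2$. Let $J=\lfloor c_0\log n\rfloor$. Let $F$ be
the sum, over $J\le i<2J$, of independent functions \eqref{single} with
parameters
\[
\lambda_i=4^i,\qquad a_i^2=\delta\lambda_i^2/n,\qquad
p_i=\lambda_i^{2-d}J^{-1/2}.
\]
By \eqref{overlap}, $n|K_k|\le C\delta$ and
\[
n^2\sum_kEK_k^2\le Cn^2\sum_ip_i^2a_i^4\lambda_i^{2d-8}=C\delta^2 .
\]
As in the preceding proof, $F$ is always admissible when $c_0$ is small and $n$
is large. Let $\mathcal A_i$ be the set $\mathcal A$ for scale $\lambda_i$. By
\eqref{active} and a union bound, with probability tending to one,
$(\sigma\otimes\sigma)(\mathcal A_i)\ge cp_i$ for all $i$.

Choose a Schwartz function $\phi$ such that $\hat\phi=1$ on $\{1\le|r|\le2\}$ and
$\hat\phi=0$ outside $\{1/2<|r|<4\}$. Convolving $g_l$ in its first variable with
$\lambda_i\phi(\lambda_i\,\cdot)$ keeps the term of scale $\lambda_i$ and removes
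the others. Hence $D\ge a_i/\|\phi\|_{L^1}$ on $\mathcal A_i$. The $a_i$ grow
geometrically, so $D^q\ge c\sum_ia_i^q1_{\mathcal A_i}$. Since $q+2-d=0$,
\[
T_q^q\ge c\sum_ia_i^qp_i=c\,(\delta/n)^{q/2}J^{1/2}.
\]
For small $\delta$, Lemma \ref{mixture} gives
$\rho_n\ge cn^{-1/2}(\log n)^{1/(2q)}$. \qed

\begin{thebibliography}{99}

\bibitem[Albert et~al.(2022)]{ALMM}
Albert, M., Laurent, B., Marrel, A. and Meynaoui, A. (2022). Adaptive test of
independence based on HSIC measures. {\em Ann. Statist.}, 50:858--879.

\bibitem[Bateman and Katz(2008)]{BK}
Bateman, M. and Katz, N.~H. (2008). Kakeya sets in Cantor directions.
{\em Math. Res. Lett.}, 15:73--81.

\bibitem[Berrett et~al.(2021)]{BKS}
Berrett, T.~B., Kontoyiannis, I. and Samworth, R.~J. (2021). Optimal rates for
independence testing via $U$-statistic permutation tests. {\em Ann. Statist.},
49:2457--2490.

\bibitem[Besicovitch(1928)]{Bes}
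Besicovitch, A.~S. (1928). On Kakeya's problem and a similar one.
{\em Math. Z.}, 27:312--320.

\bibitem[Bhar and Dhar(2023)]{BD}
Bhar, S. and Dhar, S.~S. (2023). Testing independence of infinite dimensional
random elements: a sup-norm approach. arXiv:2301.00375.

\bibitem[Cuesta-Albertos et~al.(2006)]{CFR}
Cuesta-Albertos, J.~A., Fraiman, R. and Ransford, T. (2006). Random projections
and goodness-of-fit tests in infinite-dimensional spaces.
{\em Bull. Braz. Math. Soc.}, 37:477--501.

\bibitem[Dabrowski et~al.(2022)]{DOV}
Dabrowski, D., Orponen, T. and Villa, M. (2022). Integrability of orthogonal
projections, and applications to Furstenberg sets. arXiv:2107.04471.

\bibitem[Donoho(2000)]{Donoho}
Donoho, D.~L. (2000). Orthonormal ridgelets and linear singularities.
{\em SIAM J. Math. Anal.}, 31:1062--1099.

\bibitem[Falconer(1980)]{Falconer}
Falconer, K.~J. (1980). Continuity properties of $k$-plane integrals and
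Besicovitch sets. {\em Math. Proc. Cambridge Philos. Soc.}, 87:221--226.

\bibitem[Gin\'e and Guillou(2001)]{GG}
Gin\'e, E. and Guillou, A. (2001). On consistency of kernel density estimators
for randomly censored data: rates holding uniformly over adaptive intervals.
{\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 37:503--522.

\bibitem[Gretton et~al.(2007)]{Gretton}
Gretton, A., Fukumizu, K., Teo, C.~H., Song, L., Sch\"olkopf, B. and Smola,
A.~J. (2007). A kernel statistical test of independence. {\em Advances in Neural
Information Processing Systems}, 20.

\bibitem[Ingster et~al.(2011)]{ISS}
Ingster, Yu.~I., Sapatinas, T. and Suslina, I.~A. (2011). Minimax nonparametric
testing in a problem related to the Radon transform. arXiv:1103.3442.

\bibitem[Ingster and Suslina(2003)]{IS}
Ingster, Yu.~I. and Suslina, I.~A. (2003). {\em Nonparametric Goodness-of-Fit
Testing Under Gaussian Models}. Springer.

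\bibitem[Kaufman(1968)]{Kaufman}
Kaufman, R. (1968). On Hausdorff dimension of projections. {\em Mathematika},
15:153--155.

\bibitem[Kim et~al.(2020)]{KBW}
Kim, I., Balakrishnan, S. and Wasserman, L. (2020). Robust multivariate
nonparametric tests via projection averaging. {\em Ann. Statist.},
48:3417--3441.

\bibitem[Lepski and Spokoiny(1999)]{LS}
Lepski, O.~V. and Spokoiny, V.~G. (1999). Minimax nonparametric hypothesis
testing: the case of an inhomogeneous alternative. {\em Bernoulli}, 5:333--358.

\bibitem[Lepski and Tsybakov(2000)]{LT}
Lepski, O.~V. and Tsybakov, A.~B. (2000). Asymptotically exact nonparametric
hypothesis testing in sup-norm and at a fixed point. {\em Probab. Theory Related
Fields}, 117:17--48.

\bibitem[Lyons(2013)]{Lyons}
Lyons, R. (2013). Distance covariance in metric spaces. {\em Ann. Probab.},
41:3284--3305.

\bibitem[Nadjahi et~al.(2020)]{Nadjahi}
Nadjahi, K., Durmus, A., Chizat, L., Kolouri, S., Shahrampour, S. and
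\c{S}im\c{s}ekli, U. (2020). Statistical and topological properties of sliced
probability divergences. arXiv:2003.05783.

\bibitem[Nolan and Pollard(1987)]{NP}
Nolan, D. and Pollard, D. (1987). $U$-processes: rates of convergence.
{\em Ann. Statist.}, 15:780--799.

\bibitem[Oberlin and Stein(1982)]{OS}
Oberlin, D.~M. and Stein, E.~M. (1982). Mapping properties of the Radon
transform. {\em Indiana Univ. Math. J.}, 31:641--650.

\bibitem[Peres and Schlag(2000)]{PS}
Peres, Y. and Schlag, W. (2000). Smoothness of projections, Bernoulli
convolutions, and the dimension of exceptions. {\em Duke Math. J.},
102:193--251.

\bibitem[Tang and Yang(2023)]{TY}
Tang, R. and Yang, Y. (2023). Minimax nonparametric two-sample test under
adversarial losses. {\em Proceedings of AISTATS}, PMLR 206.

\bibitem[Tran and Schreuder(2025)]{TS}
Tran, B.~T. and Schreuder, N. (2025). Minimax-optimal two-sample test with
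sliced Wasserstein. arXiv:2510.27498.

\end{thebibliography}
\end{document}
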